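\documentclass{article}

\usepackage[numbers,compress,square]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Open Question}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\werr}{werr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\def\mcount{M_{\textit{count}}}

\title{The Price of Time Invariance in\\ Private Continual Counting of Unbounded Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jacobsen and Fawaz count privately over an unbounded stream with a Toeplitz factorization whose error exceeds the known-horizon optimum by a factor of $(\log\log t)^{1/2+\alpha}$. Some overhead is now known to be unavoidable for Toeplitz factorizations. We determine the overhead for \emph{arbitrary} mechanisms whose guarantee is time-invariant, meaning that the error bound for counting over a window depends on its length but not on where it starts. Let $\eps\le 1$ and $0\le\delta\le e^{-10}\eps$. We show that a nondecreasing bound $h_k/\eps$ on the root mean squared error over windows of length up to $2^k/\eps$ is achievable under $(\eps,\delta)$-differential privacy, up to absolute constant factors, if and only if
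\[
\textstyle\sum_k \min\{a_k,\ a_k^2\log(\eps/\delta)\}=O(1),\qquad a_k=\sqrt k/h_k .
\]
The same test with $a_k=k/h_k$ governs the expected maximum error. For time-invariant guarantees at fixed $\delta>0$, the exponent $1/2$ is therefore the exact threshold in both error measures. Under pure privacy the threshold doubles: an overhead of $(\log\log w)^{\beta}$ at window length $w$ is achievable if and only if $\beta>1$. The lower bound plants a randomly branching cluster in the stream, which forces a mechanism to pay for all time scales at once.
\end{abstract}

\section{Introduction}

A \textit{private continual counter}~\citep{chan,dwork} publishes running totals of a sensitive stream. When the length of the stream is unknown, the classical remedy is to restart a bounded counter at every power of two~\citep{chan}. \citet{jf} showed that restarts can be avoided. They factor the infinite counting matrix into two Toeplitz matrices and obtain error $O(\log t\,(\log\log t)^{1/2+\alpha})$ for any $\alpha>0$. They asked whether a Toeplitz factorization can reach $O(\log t)$, and the answer has since been shown to be no~\citep{andersson,park}.

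A lower bound for Toeplitz factorizations leaves open whether some other mechanism could provide their benefits at a lower cost. The benefit we focus on is \emph{time invariance}. Given the past, a Toeplitz mechanism counts from any starting time as accurately as it counts from time zero. Restarts do not have this property, because they add more noise to each new item as the stream ages. The difference matters to an analyst who wants last week's count from a system that has been running for ten years. The same goal was pursued under pure privacy by \citet{bolot}, whose algorithm for all window lengths also loses an unbounded factor against their algorithm for one length.

The optimal error for any \emph{one} length is now known for all mechanisms~\citep{bdl,hl}. Those bounds do not say whether a single mechanism can attain the optimum at every length, and arguments about Gaussian factorizations do not reach the rates of pure privacy.

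Our main contribution is a series test that decides, up to absolute constants, which time-invariant error bounds are achievable. It applies to \textbf{arbitrary mechanisms} on binary streams, to \textbf{both standard error measures}, and to \textbf{pure and approximate privacy}, uniformly over $\eps\le1$ and $\delta\le e^{-10}\eps$. The test says that the privacy budget must be divided among time scales just as the composition theorems prescribe. It shows that no time-invariant mechanism can set $\alpha=0$ in the bound of Jacobsen and Fawaz, and that under pure privacy the critical overhead is $\log\log w$ in place of $\sqrt{\log\log w}$.

\section{Background and Related Work}

\subsection{Background}\label{sec:background}

\paragraph{Continual Counting and Privacy.} The input is a stream $x_1,x_2,\ldots$ of bits, with prefixes $X_t=(x_1,\ldots,x_t)$ and sums $S_t=x_1+\dots+x_t$. We write $\mathcal M(X_t)$ for the transcript of everything a mechanism $\mathcal M$ has released by time $t$. The mechanism is $(\eps,\delta)$-differentially private (DP) if
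$\Prob(\mathcal M(X_t)\in A)\le e^\eps\,\Prob(\mathcal M(X'_t)\in A)+\delta$
for every $t$, every event $A$, and every two streams that differ in one position. The case $\delta=0$ is \emph{pure} DP.

\paragraph{Window Errors.} We equip a mechanism with estimators $\hat S_{s,t}$ of the window sums $S_t-S_s$, for $0\le s<t$. Each estimator is a measurable real function of a transcript $\mathcal M(X_t)$ \emph{and of the past $X_s$}, defined for every such pair. Access to the past only strengthens a lower bound, and our algorithm will not use it. With $E_{s,t}=\hat S_{s,t}-(S_t-S_s)$, define
\[
\werr^{\ell_2}_w=\sup_{s\ge0}\,\sup_x\Big(\frac1w\sum_{t=s+1}^{s+w}\E\,E_{s,t}^2\Big)^{1/2},
\qquad
\werr^{\ell_\infty}_w=\sup_{s\ge0}\,\sup_x\ \E\max_{s<t\le s+w}|E_{s,t}| .
\]
Keeping only $s=0$ gives the usual measures $\err^{\ell_2}_w$ and $\err^{\ell_\infty}_w$ of~\citep{jf}. By a \emph{time-invariant} guarantee we mean a bound on $\werr$. No symmetry is required of the mechanism itself.

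\paragraph{Toeplitz Mechanisms.} Suppose that the all-ones lower-triangular matrix is factored as $\mcount=LR$, with $L$ and $R$ lower-triangular Toeplitz, and that $\mathcal M$ outputs $S_t+(Lz)_t$ with $z_1,z_2,\ldots$ i.i.d. The diagonal of $L$ is nonzero, so $X_s$ and the first $s$ outputs determine $z_1,\ldots,z_s$. An estimator can subtract $S_s$ and the contribution of these $s$ variables. The remaining errors $(E_{s,s+t})_{t\ge1}$ are distributed exactly as $((Lz)_t)_{t\ge1}$. Hence $\werr_w=\err_w$ in both measures, and our lower bounds apply to the ordinary error of every Toeplitz mechanism.

\subsection{Related Works}

The binary mechanism is due to \citet{dwork} and \citet{chan}. For a known horizon and fixed small $\delta$, \citet{huu} determined the order of the optimal $\ell_2$ error. \citet{bdl} did so for the $\ell_\infty$ error, at fixed small $\delta$ and at $\delta=0$. \citet{hl} obtained tight bounds for both measures as functions of $\eps$ and $\delta$. These results concern one horizon, and are consistent with time invariance being free.

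For unbounded streams, \citet{andersson} answered the question of \citet{jf} by proving that no Toeplitz factorization with finite sensitivity has $\ell_2$ error $O(\log n)$. They report that \citet{park} proved this independently, characterized the rates of Toeplitz factorizations, and studied interval sums recovered from running counts. We know Park's work only through that report, and \emph{we claim no novelty for the $\ell_2$ error at fixed $\delta>0$}. Our contribution is the test for pure DP, its uniform dependence on $\delta$, and its validity for the $\ell_\infty$ error, all for arbitrary mechanisms.

\citet{bolot} handle all window lengths under pure DP by giving level $k$ of a dyadic tree a budget proportional to $k^{-\beta}$, with $\beta>1$. Our algorithm uses their idea of level-dependent budgets. We add a smoothed decoder so that window sums can be read off as differences of the published totals.

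Our lower bound builds on \citet{hl}, whose argument is in turn related to the tree decoder of \citet{ghazi}. From Harrison and Leeman we take the mean and midrange probes, their evaluation on children that avoid the planted data, the telescoping estimate in Lemma~\ref{lem:probe}, and the use of a clipped martingale score with group privacy. Hiding one contribution among exchangeable ones is standard in fingerprinting arguments~\citep{buv}. The new ingredient is the branching hard instance, together with the analysis that makes the costs of different scales add.

\begin{table}[t]
\centering
\caption{Optimal error at window length $w$, for fixed $\eps\le 1$ and $\delta\le e^{-10}\eps$.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Privacy & Measure & One known length \citep{huu,bdl,hl} & All lengths and starting times (Corollary~\ref{cor:rates})\\
\midrule
$\delta>0$ & $\ell_2$ & $\log w$ & $\log w\,(\log\log w)^\beta$ iff $\beta>1/2$ \ (*)\\
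$\delta>0$ & $\ell_\infty$ & $\log^{3/2} w$ & $\log^{3/2} w\,(\log\log w)^\beta$ iff $\beta>1/2$\\
$\delta=0$ & $\ell_2$ & $\log^{3/2} w$ & $\log^{3/2} w\,(\log\log w)^\beta$ iff $\beta>1$\\
$\delta=0$ & $\ell_\infty$ & $\log^{2} w$ & $\log^{2} w\,(\log\log w)^\beta$ iff $\beta>1$\\
\bottomrule
\end{tabular}

\smallskip
\textit{The upper bounds in the first two rows are attained by the algorithm of~\citep{jf}, the second through the usual bound on Gaussian maxima. (*) See \citep{andersson,park} for earlier lower bounds in this row.}
\end{table}

\section{Overview of Results}

\subsection{Preliminaries and Notation}

Logarithms are natural. Throughout, $0<\eps\le1$ and $0\le\delta\le e^{-10}\eps$. Put
\[
p=\log(\eps/\delta)\in[10,\infty],\qquad \varphi(a)=\min\{a,\ p\,a^2\},
\]
with $\varphi(a)=a$ when $\delta=0$. The function $\varphi$ is increasing and satisfies $\varphi(\lambda a)\le\max\{\lambda,\lambda^2\}\varphi(a)$.

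We treat the two error measures together. For $\ell_2$, let $\theta=1/2$ and let $\|u\|$ be the root mean square of the entries of a vector $u$. For $\ell_\infty$, let $\theta=1$ and let $\|u\|$ be the largest absolute entry.

A \emph{profile} is a nondecreasing sequence $h=(h_k)_{k\ge1}$ with values in $(0,\infty]$. A mechanism \emph{has profile $h$} if it has estimators for which
\[
\werr_w\le h_k/\eps\qquad\text{for all $k\ge1$ and all integers $1\le w\le 2^k/\eps$.}
\]
The \emph{cost} of a profile is
\begin{equation}\label{eq:cost}
\Phi(h)=\sum_{k\ge1}\varphi(a_k),\qquad\text{where } a_k=k^\theta/h_k .
\end{equation}
Note that $a_k/k$ is nonincreasing. Our algorithm uses the regularized sequence
\begin{equation}\label{eq:b}
b_k=\sup_{i\ge1}\ a_i\min\{1,2^{-(k-i)/2}\}\qquad(k\ge0),
\end{equation}
which satisfies $b_k/\sqrt2\le b_{k+1}\le b_k$, and $b_k\ge a_k$ for $k\ge1$. The following elementary estimates are proved in the appendix.

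\begin{lemma}\label{lem:sequences}
Every profile satisfies $\Phi(h)\le4\sum_{j\ge0}2^j\varphi(a_{2^j})$ and $\sum_{k\ge0}\varphi(b_k)\le160\,\Phi(h)$.
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $0<\eps\le1$ and $0\le\delta\le e^{-10}\eps$, for either error measure, and for every profile $h$:
\begin{itemize}
\item \textbf{Necessity}: If some $(\eps,\delta)$-DP mechanism on binary streams has profile $h$, then $\Phi(h)\le C$.
\item \textbf{Sufficiency}: If $\Phi(h)\le1$ and $h_1<\infty$, then Algorithm~\ref{alg:ramp} is $(\eps,\delta)$-DP and has profile $Ch$. Its estimators are the differences $y_t-y_s$ of its outputs.
\item \textbf{Computability}: Given the numbers $b_k$, Algorithm~\ref{alg:ramp} stores $O(\log t)$ numbers and uses $O(\log t)$ operations at time $t$.
\end{itemize}
\end{theorem}

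Since $\Phi(\lambda h)\le\Phi(h)/\lambda$ for $\lambda\ge1$, the first two properties determine the achievable profiles up to an absolute constant factor.

\begin{corollary}\label{cor:rates}
Fix $\eps$ and $\delta$ as in Theorem~\ref{thm:main}. Some constant multiple of a profile $h$ is achievable if and only if
\[
\sum_k (k^\theta/h_k)^2<\infty\quad\text{when $\delta>0$},
\qquad\qquad
\sum_k k^\theta/h_k<\infty\quad\text{when $\delta=0$}.
\]
In particular, for $\beta\ge0$, the rates in Table~\ref{tab:comparison} are achievable for $\werr_w$ exactly in the stated ranges.
\end{corollary}

Indeed, these are the conditions for $\Phi(h)$ to be finite. The table follows by taking $h_k=k^{\theta+1/2}\log^\beta(k+1)$ when $\delta>0$, and $h_k=k^{\theta+1}\log^\beta(k+1)$ when $\delta=0$.

\subsection{Technical Overview}

This subsection is informal. Take $\eps=1$. A binary mechanism with $k$ levels and noise scale $1/a$ at each node has $\ell_2$ error about $\sqrt k/a$ and $\ell_\infty$ error about $k/a$. So $a_k$ is the budget that level $k$ would need in order to meet the profile, and $\Phi(h)=O(1)$ is the condition under which these budgets compose. This explains sufficiency.

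For necessity, the usual attack plants a block of $m$ ones at a random position and uses the output to locate it. Group privacy allows the output to reveal only $O(m)$ bits about the position, provided $m\lesssim p$. Level $k$ reveals about $\min\{1,m^2a_k^2\}$ bits. The resulting constraint is satisfied by $a_k=1/k$ for every $m$, even though $\sum_k 1/k$ diverges. The attack is wasteful: a level reveals at most one bit, however far the block rises above its noise.

A mass of $1/a_k$ is already visible at level $k$. We therefore let the planted mass split as it descends the tree, so that about $ma_k$ pieces pass through level $k$ whenever $ma_k\ge1$. Each piece chooses its direction independently and reveals about one bit. The privacy cost is still $m$, and the constraint becomes
\[
\sum_k\min\{ma_k,\ m^2a_k^2\}\lesssim m .
\]
At $m\approx p$ this is the series test.

Two difficulties remain. First, a data-dependent mechanism could concentrate its noise on the nodes that the cluster visits. Flipping bits of a uniformly random stream would hide the cluster, but the flips would then have random signs and cancel. We hide it in a union of independent copies of itself. Second, pieces can split but cannot merge, while $a_k$ need not be monotone. We show that the scales at which the piece size cannot follow $1/a_k$ are dominated by the others.

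\begin{algorithm}[t]
\caption{Ramped Tree Counter}\label{alg:ramp}
\begin{algorithmic}
\Require Privacy parameters $\eps,\delta$, and a profile $h$ with $\Phi(h)\le1$ and $h_1<\infty$
\State Set $\bar g\gets\lceil1/\eps\rceil$ and $y_0\gets 0$, and let $\eps_k=\eps b_k/320$ with $b_k$ as in \eqref{eq:b}
\For{$t=1,2,\ldots$}
\State Receive $x_t$ and set $\tau\gets\lfloor t/\bar g\rfloor$
\If{$\bar g$ divides $t$}
\For{each $k\ge0$ such that $2^k$ divides $\tau$}
\State Sample $\eta_I\sim\mathrm{Laplace}(1/\eps_k)$ for $I=\{\tau-2^k+1,\ldots,\tau\}$
\EndFor
\EndIf
\State Output $y_t=S_{\bar g\tau}+\sum_I\eta_I\psi_I(\tau)$ \Comment{Weights $\psi_I$ are defined in \eqref{eq:ramp}}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:main}}

All implicit constants in this section are absolute.

\subsection{Necessity}\label{sec:necessity}

Let $\mathcal M$ be $(\eps,\delta)$-DP with profile $h$, and put $g=\lfloor1/\eps\rfloor$, so that $1/2\le\eps g\le1$. If two streams differ in at most $mg$ positions, then iterating the definition of DP and using $e^\eps-1\ge\eps$ gives
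\begin{equation}\label{eq:group}
\Prob(\mathcal M(X'_t)\in A)\le e^m\big(\Prob(\mathcal M(X_t)\in A)+e^{-p}\big).
\end{equation}

\paragraph{The First Terms.} Compare streams that begin with $0^g$ and with $1^g$. Their vectors $(S_t)_{t\le g}$ are at distance at least $g/2$ in the norm $\|\cdot\|$, and on either stream the expected norm of the error is at most $2gh_1$. By Markov's inequality, the event $\|(\hat S_{0,t})_{t\le g}\|\ge g/4$ has probability at most $8h_1$ on the first stream and at least $1-8h_1$ on the second. Then \eqref{eq:group} with $m=1$ gives $h_1\ge1/32$. Therefore
\begin{equation}\label{eq:first}
a_k\le k\,a_1\le32k\qquad\text{for all }k.
\end{equation}

\paragraph{The Tree.} Fix any $J\ge2$ with $h_{2^{J+2}}<\infty$. If there is none, then Lemma~\ref{lem:sequences} and \eqref{eq:first} already bound $\Phi(h)$. Take the complete $5$-ary tree of height $2^J$. Its $n=5^{2^J}$ leaves lie at level $0$ and stand, from left to right, for consecutive blocks of $g$ time steps. We identify each node with the time steps below it, and write $I_k(i)$ for the level-$k$ ancestor of a leaf $i$.

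For a vector $u$ indexed by time steps, let the probe $P_I(u)$ be the mean of $u$ on $I$ in the $\ell_2$ case, and the midrange $(\max_Iu+\min_Iu)/2$ in the $\ell_\infty$ case. Adding a constant to $u$ on $I$ adds that constant to $P_I(u)$. For a node $I$ with children $I^1,\ldots,I^5$, define the contrast
\[
D_I(u)=2P_{I^3}(u)-P_{I^1}(u)-P_{I^5}(u).
\]

\begin{lemma}[after \citep{hl}]\label{lem:probe}
Let $B$ be a node at level $K$, let $u$ be a vector indexed by $B$, and let $i$ be a uniformly random leaf below $B$. Then $\sum_{k=1}^K\E\,|D_{I_k(i)}(u)|\le10\,K^{1-\theta}\|u\|$.
\end{lemma}

\begin{proof}
We have $|D_I|\le2\sum_{c=1}^5|P_{I^c}-P_I|$. So the sum is at most $10\,\E\sum_k|\Delta_k|$, where $\Delta_k=P_{I_{k-1}(i)}-P_{I_k(i)}$. For means, the $\Delta_k$ are martingale differences with $\sum_k\E\Delta_k^2\le\|u\|^2$, and we apply Cauchy--Schwarz. For midranges, the maximum only falls and the minimum only rises along the path. Together they move by at most $\max_Bu-\min_Bu$, so $\sum_k|\Delta_k|\le\|u\|$.
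\end{proof}

For $2\le j\le J$, \emph{band} $j$ consists of the levels $2^{j-1}<k\le2^j$. All but the lowest of these are \emph{test levels}. They form a set $T_j$ of size $2^{j-1}-1\ge2^{j-2}$. If a node $I$ has its level in $T_j$, its \emph{window} is its ancestor at level $2^j$. This window is an interval $(s,s+w]$ with $w=g\,5^{2^j}\le2^{2^{j+2}}/\eps$. The \emph{noise} at $I$ is
\[
\nu_I=D_I\big((E_{s,t}/g)_{s<t\le s+w}\big).
\]
It is a function of the input and the transcript alone. Let $\sigma_j$ be the smallest of $1,5,25,\ldots$ that is at least $320/a_{2^{j+2}}$. Applying Lemma~\ref{lem:probe} in each window shows that, on every input,
\begin{equation}\label{eq:noise}
\frac1n\sum_i\sum_{k\in T_j}\E\,|\nu_{I_k(i)}|
\le20\cdot2^{j(1-\theta)}h_{2^{j+2}}
\le\frac{80\cdot2^j}{a_{2^{j+2}}}
\le|T_j|\,\sigma_j .
\end{equation}

The next lemma is the main step. In it, $\mu_j$ is the size of the pieces that pass through band $j$.

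\begin{lemma}\label{lem:main}
Suppose that $\mu_1=1$, that $\mu_j/\mu_{j-1}\in\{1,5\}$ and $\mu_j\le\sigma_j$ for $2\le j\le J$, and that $m:=\mu_J\le p/2$. Then, with $\Lambda=5001$,
\[
q:=\sum_{j=2}^J|T_j|\,\frac{\mu_j}{\sigma_j^2}<2^{21}\Lambda^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $q\ge2^{21}\Lambda^2$. We construct a test that violates \eqref{eq:group}.

\medskip\noindent\emph{Step 1: the hard instance.}
Call the lowest level of band $j$ a \emph{splitting level} if $\mu_j=5\mu_{j-1}$. Give every internal node $I$ at any other level an independent uniform label $c_I\in\{1,\ldots,5\}$. Declare the root \emph{occupied}. An occupied node at a splitting level has all five children occupied. Any other occupied internal node has only its child $I^{c_I}$ occupied. The \emph{cluster} $V$ is the set of occupied leaves.

By construction $|V|=m$, and each leaf belongs to $V$ with probability $m/n$. Each level in $T_j$ has exactly $m/\mu_j$ occupied nodes. Each such node $I$ contains $\mu_j$ leaves of $V$, all below $I^{c_I}$.

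Let $Q=n/m$. Draw independent clusters $V=V_1,V_2,\ldots,V_Q$, and put $U=V_2\cup\dots\cup V_Q$. Labels and occupied nodes will always refer to $V$. Let $x^0$ be the stream with ones exactly at the time steps of the leaves in $U$, and define $x^1$ in the same way from $U\cup V$. These binary streams differ in at most $mg$ positions. Let $y^0$ and $y^1$ be transcripts of $\mathcal M$ on them up to time $ng$.

We need to compare averages over $V$ with averages over all leaves. Let $f(i)\ge0$ be any function of $(x^1,y^1,i)$, and let $d_i$ count the clusters that contain $i$. Then $d_i\sim\mathrm{Binomial}(Q,1/Q)$, so $\E d_i^2\le2$. The law of $(V_r,x^1,y^1)$ does not depend on $r$. Averaging over $r$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:transfer}
\E\,\frac1m\sum_{i\in V}f(i)=\E\,\frac1n\sum_id_if(i)\le\Big(2\,\E\,\frac1n\sum_if(i)^2\Big)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the score.}
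Let $I$ be a node at a test level, with window $(s,s+w]$. For a transcript $y$, evaluate the estimators on $y$ and on the past of $x^1$, subtract the window sums of $x^0$, and take the contrast:
\[
H_I(y)=D_I\bigg(\Big(\frac1g\Big[\hat S_{s,t}(y,X^1_s)-\sum_{s<t'\le t}x^0_{t'}\Big]\Big)_{s<t\le s+w}\bigg).
\]
Put $\xi(2)=1$, $\xi(4)=-1$, and $\xi(1)=\xi(3)=\xi(5)=0$. Let $\clip_j$ be the projection onto $[-\Lambda\sigma_j,\Lambda\sigma_j]$. The score of $y$ is
\[
Z(y)=\sum_{j=2}^J\frac{\mu_j}{\sigma_j^2}\sum_{\substack{I\text{ occupied}\\ \text{level of }I\text{ in }T_j}}\xi(c_I)\,\clip_j(H_I(y)).
\]

\medskip\noindent\emph{Step 3: the score of $y^0$ is small.}
Condition on $U$ and $y^0$, which are independent of the labels. Reveal the labels in depth-first order from left to right, with each node before its descendants. Whether $I$ is occupied depends only on its strict ancestors. The value $H_I(y^0)$ depends on $V$ only through the leaves to the left of the window of $I$, and every ancestor of such a leaf is visited before $I$. So both are known before $c_I$ is revealed.

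It follows that $Z(y^0)$ is a sum of martingale differences. The difference at an occupied test node of band $j$ is at most $\Lambda\mu_j/\sigma_j$ in absolute value, and all other differences vanish. These bounds are predictable, and their squares always sum to
\[
\sum_j|T_j|\,\frac m{\mu_j}\cdot\frac{\Lambda^2\mu_j^2}{\sigma_j^2}=\Lambda^2mq .
\]
Applying Hoeffding's lemma at each step gives $\E e^{\lambda Z(y^0)}\le e^{\lambda^2\Lambda^2mq/2}$ for all real $\lambda$. Hence
\begin{equation}\label{eq:null}
\Prob\big(Z(y^0)\ge mq/32\big)\le\exp\Big(-\frac{mq}{2^{11}\Lambda^2}\Big)\le e^{-1024m}.
\end{equation}

\medskip\noindent\emph{Step 4: the score of $y^1$ is often large.}
From now on, $\nu_I$ is the noise of the run $(x^1,y^1)$. The vector inside $H_I(y^1)$ is the normalized error of that run plus the function
\[
F(t)=\frac1g\sum_{s<t'\le t}(x^1_{t'}-x^0_{t'}).
\]
Let $I$ be an occupied test node of band $j$, and let $G_I\le\mu_j\le\sigma_j$ be the number of leaves of $V\setminus U$ below it. Within $I$, the function $F$ is constant to the left of $I^{c_I}$, is constant to the right of it, and rises by $G_I$ across it. Therefore
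\[
H_I(y^1)=\nu_I+\xi(c_I)\,G_I\qquad\text{whenever }c_I\in\{2,4\}.
\]
Call a test node of band $j$ \emph{quiet} if $|\nu_I|\le(\Lambda-1)\sigma_j$. Clipping is monotone, and at a quiet node it changes neither $\nu_I$ nor $\nu_I\pm G_I$. So for every value of $c_I$,
\[
\xi(c_I)\clip_j(H_I(y^1))\ \ge\ \xi(c_I)\clip_j(\nu_I)+\xi(c_I)^2\,G_I\,\ind[I\text{ quiet}].
\]
For any leaf $i$, put $\xi_k(i)=\xi(c)$ if $i$ lies below the $c$th child of $I_k(i)$. Summing the last display gives $Z(y^1)\ge m(\overline W+Y)$, where
\begin{align*}
\overline W&=\frac1m\sum_{i\in V}W(i),\qquad
W(i)=\sum_j\frac1{\sigma_j^2}\sum_{k\in T_j}\xi_k(i)\clip_j(\nu_{I_k(i)}),\\
Y&=\frac1m\sum_{i\in V\setminus U}\ \sum_j\frac{\mu_j}{\sigma_j^2}\sum_{k\in T_j}\xi_k(i)^2\,\ind[I_k(i)\text{ quiet}].
\end{align*}

We first bound $\overline W$. For fixed $(x^1,y^1)$ and a uniform leaf $i$, the terms of $W(i)$ are martingale differences along the path from the root. Thus
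\[
\frac1n\sum_iW(i)^2\le\Lambda^2\sum_j\frac{|T_j|}{\sigma_j^2}\le\Lambda^2q .
\]
By \eqref{eq:transfer}, $\E|\overline W|\le\Lambda\sqrt{2q}$. Since $q\ge2^{21}\Lambda^2$, Markov's inequality gives $\Prob(|\overline W|>q/32)\le1/32$.

We next bound $Y$. Each leaf lies in $V\setminus U$ with probability $\frac mn(1-1/Q)^{Q-1}\ge\frac m{en}$, and $\xi_k(i)^2=1$ for two fifths of the leaves. Let $f_j(i)\in[0,1]$ be the fraction of levels $k\in T_j$ at which $I_k(i)$ is not quiet. By \eqref{eq:noise} and Markov's inequality,
\[
\E\,\frac1n\sum_if_j(i)^2\le\E\,\frac1n\sum_if_j(i)\le\frac1{5000}.
\]
So \eqref{eq:transfer} gives $\E\frac1m\sum_{i\in V}f_j(i)\le1/50$, and
\[
\E Y\ge\Big(\frac2{5e}-\frac1{50}\Big)q\ge\frac q8 .
\]
As $0\le Y\le q$, this implies $\Prob(Y\ge q/16)\ge1/16$. Combining the two bounds,
\begin{equation}\label{eq:alt}
\Prob\big(Z(y^1)\ge mq/32\big)\ge1/32 .
\end{equation}

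\medskip\noindent\emph{Step 5: privacy.}
Once $U$ and the labels are fixed, $\{y:Z(y)\ge mq/32\}$ is a fixed set of transcripts. Apply \eqref{eq:group} to this set and average over $U$ and the labels. With \eqref{eq:null}, \eqref{eq:alt}, $m\le p/2$ and $p\ge10$, we obtain
\[
1/32\le e^{-1023m}+e^{m-p}\le e^{-1023}+e^{-5},
\]
which is false.
\end{proof}

\paragraph{Choosing the Piece Sizes.} If $\delta>0$, let $\bar m$ be the largest power of five that is at most $p/2$, so that $\bar m>p/10$. If $\delta=0$, let $\bar m=\max_j\sigma_j$. Put $\sigma_1=1$, and for $1\le j\le J$ define
\[
v_j=\min\{\bar m,\sigma_j\},\qquad
\mu_j=\min_{1\le i\le J}5^{\max\{j-i,0\}}\,v_i,\qquad
A_j=\frac{2^jv_j}{\sigma_j^2}.
\]
The $\mu_j$ are powers of five with $\mu_1=1$, $\mu_j\le v_j$, and $\mu_{j-1}\le\mu_j\le5\mu_{j-1}$. So Lemma~\ref{lem:main} applies. Call an index $i$ \emph{tight} if $\mu_i=v_i$. Since $A_1=2$ and $|T_i|\ge2^{i-2}$, the sum of $A_i$ over tight indices is at most $2+4q$.

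Suppose that $j$ is not tight, and let $i$ attain the minimum that defines $\mu_j$. Then $v_i\le\mu_j<v_j\le\bar m$, so $v_i=\sigma_i$ and $A_i=2^i/v_i$. Moreover,
\[
5^{\max\{j-i,0\}}v_i=\mu_j\le5^{\max\{j-i,0\}}\mu_i ,
\]
so $i$ is tight. Finally,
\[
A_j\le\frac{2^j}{v_j}\le\frac{2^j}{\mu_j}=2^{j-i}\,5^{-\max\{j-i,0\}}A_i\le2^{-|j-i|}A_i .
\]
Summing the two geometric series around each tight index gives
\begin{equation}\label{eq:bands}
\sum_{j=1}^JA_j\le3(2+4q)=O(1).
\end{equation}

\paragraph{Completing the Bound.} By the choice of $\bar m$, we have $A_j\ge2^j\varphi(1/\sigma_j)/10$. We claim that $a_{2^{j+2}}=O(1/\sigma_j)$ for $2\le j\le J$. If $\sigma_j>1$, then $a_{2^{j+2}}\le1600/\sigma_j$ by the minimality of $\sigma_j$. If $\sigma_j=1$, then $2^j=A_j=O(1)$, and the claim follows from \eqref{eq:first}. Therefore \eqref{eq:bands} gives
\[
\sum_{j=2}^J2^j\varphi(a_{2^{j+2}})=O(1).
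\]
This holds uniformly over all $J$ with $a_{2^{J+2}}>0$. The values $a_1,a_2,a_4,a_8$ are bounded by \eqref{eq:first}. Lemma~\ref{lem:sequences} now yields $\Phi(h)=O(1)$, which proves necessity.

\subsection{Sufficiency and Computability}

\paragraph{The Factorization.} Algorithm~\ref{alg:ramp} groups the stream into blocks of $\bar g$ steps. Let $\bar x_1,\bar x_2,\ldots$ be the block sums. In this subsection, $I$ ranges over the dyadic intervals $\{(d-1)2^k+1,\ldots,d2^k\}$ of block indices, where $d\ge1$ and $k\ge0$ is the level of $I$. Write $I'$ for the parent of $I$, and define
\begin{equation}\label{eq:ramp}
r_I(\tau)=\min\Big\{1,\ \frac{(\tau+1-\max I)_+}{|I|}\Big\},\qquad \psi_I=r_I-r_{I'} .
\end{equation}
The weight $\psi_I(\tau)$ vanishes unless $\max I\le\tau<\max I+3|I|$. So at most three weights per level are nonzero at any $\tau$. Both ramps are nondecreasing with values in $[0,1]$ and slope at most $1/|I|$, so
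\begin{equation}\label{eq:lipschitz}
|\psi_I(\tau)-\psi_I(\tau_0)|\le\min\{1,\ |\tau-\tau_0|/|I|\}.
\end{equation}
For each $i$, the sum $\sum_{I\ni i}\psi_I(\tau)$ telescopes to $r_{\{i\}}(\tau)=\ind[i\le\tau]$. Hence
\[
y_t=\sum_I\psi_I(\tau)\Big(\eta_I+\sum_{i\in I}\bar x_i\Big),
\]
and the outputs are a post-processing of the noisy sums of completed dyadic intervals.

\paragraph{Privacy.} Changing one bit changes at most one of these sums per level, by one. Up to any finite time, the privacy loss is therefore a finite sum $\ell=\sum_k\ell_k$ of independent terms, where $\ell_k$ is the loss of an $\eps_k$-DP Laplace mechanism. If $\delta=0$, then Lemma~\ref{lem:sequences} gives $\sum_k\eps_k\le\eps$, as required.

Now let $\delta>0$. We use the fact that an $\eps_k$-DP mechanism has R\'enyi divergence of order $1+\lambda$ at most $(1+\lambda)\eps_k^2/2$ on neighboring inputs~\citep{bs}. Take $\lambda=2p/\eps\ge1$. Since also $|\ell_k|\le\eps_k$,
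\[
\log\E e^{\lambda\ell_k}\le\min\{\lambda\eps_k,\ \lambda^2\eps_k^2\}\le\frac p{160}\,\varphi(b_k).
\]
By Lemma~\ref{lem:sequences}, $\E e^{\lambda\ell}\le e^p$. The additive term needed in the definition of DP is thus at most
\[
\E\,(1-e^{\eps-\ell})_+\le\E\,(\ell-\eps)_+\le\frac1\lambda\,\E e^{\lambda(\ell-\eps)}\le\frac\eps{2p}\,e^{-p}\le\delta .
\]

\paragraph{Accuracy.} Let $K\ge1$ and $0<t-s\le2^K/\eps$. Put $\tau_0=\lfloor s/\bar g\rfloor$ and $\tau=\lfloor t/\bar g\rfloor$, so that $0\le\tau-\tau_0\le2^K$. The incomplete blocks bias $y_t-y_s$ by at most $\bar g-1<1/\eps$. This is at most $h_K/\eps$, because $\Phi(h)\le1$ forces $h_1\ge1$.

The rest of the error is $\zeta_\tau=\sum_I\eta_I(\psi_I(\tau)-\psi_I(\tau_0))$. This is a sum of independent Laplace variables, at most six per level. By \eqref{eq:lipschitz} and the regularity of $b$, those at level $k$ have scale at most
\[
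\frac{\min\{1,2^{K-k}\}}{\eps_k}\le\frac{\min\{1,2^{-(k-K)/2}\}}{\eps_K}.
\]
The squared scales sum to at most $6(K+2)/\eps_K^2\le18K/\eps_K^2$, so $\E\zeta_\tau^2\le36K/\eps_K^2$.

A Laplace variable of scale $c\le1/2$ has exponential moment $1/(1-c^2)\le e^{2c^2}$. It follows that $\E e^{\pm\eps_K\zeta_\tau/2}\le e^{9K}$. Jensen's inequality then gives
\[
\E\max_{\tau_0<\tau\le\tau_0+2^K}|\zeta_\tau|\le\frac2{\eps_K}\log\big(2^{K+1}e^{9K}\big)\le\frac{22K}{\eps_K}.
\]
In either measure the noise contributes $O(K^\theta/\eps_K)$. Since $\eps_K\ge\eps a_K/320$, this is $O(h_K/\eps)$.

\paragraph{Computability.} Besides its running sums, the algorithm needs only the three most recent values $\eta_I$ at each level $k$ with $2^k\le\tau$. Each output is a weighted sum of these $O(\log t)$ numbers. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Extensions}

Jacobsen and Fawaz also allow a promised maximum input size $N$ and a guess $\hat n$ of the true size. Theorem~\ref{thm:main} shows how much each kind of information is worth for time-invariant guarantees. We keep the assumptions $\eps\le1$ and $\delta\le e^{-10}\eps$, and compare against
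\[
h^*_k=k^\theta\sqrt{k\min\{k,p\}} .
\]
Up to constants, $h^*_k/\eps$ is the optimal error for the single length $2^k/\eps$~\citep{hl}.

\paragraph{Finite horizons.} Suppose that $h_k=\infty$ for $k>K$. The proof of necessity then uses only the first $N=2^K/\eps$ time steps. It also never uses the fact that outputs are produced online. So the lower bound below holds even for mechanisms that see an entire input of length $N$ in advance.

\begin{corollary}\label{cor:finite}
Let $K\ge2$. In either error measure, the infimum of the factors $\rho$ for which one $(\eps,\delta)$-DP mechanism meets the bounds $h_k=\rho h_k^*$ for all $k\le K$ is
\[
\Theta\big(\log\min\{K,p\}+\sqrt{\log K}\big),
\]
with absolute implicit constants.
\end{corollary}

\begin{proof}
Put $\kappa=\min\{K,p\}$. For $k\le K$ we have $a_k=1/(\rho\sqrt{k\min\{k,p\}})$. Thus $\varphi(a_k)\le1/(\rho k)$ for $k\le p$, and $\varphi(a_k)\le1/(\rho^2k)$ for $k>p$. So $\Phi(h)\le(1+\log\kappa)/\rho+(\log K)/\rho^2$, and sufficiency gives the upper bound.

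For the lower bound, \eqref{eq:first} gives $\rho\ge1/32$, so we may assume $\rho\ge1$ at the cost of a constant factor. Then $\varphi(a_k)\ge1/(\rho^2k)$ for all $k\le K$, and necessity gives $\log K\le C\rho^2$. For $k\le\kappa/\rho$ we have $a_k\ge1/p$, and hence $\varphi(a_k)=1/(\rho k)$. So $\log(\kappa/\rho)\le C\rho$, which implies $\log\kappa\le(C+1)\rho$.
\end{proof}

For fixed $\eps$, the price of time invariance is thus $\Theta(\sqrt{\log\log N})$ when $\delta$ is a small constant. In the customary regime $\delta\le1/N$ it is $\Theta(\log\log N)$, the same as under pure DP.

\paragraph{Guessing the length.} Given a guess $\hat k\ge1$ and $\alpha>0$, let $\rho_k=(2+\alpha+|\log(k/\hat k)|)^{1+\alpha}$. The sequence $k\rho_k$ is nondecreasing, so $h_k=\rho_kh_k^*$ is a profile. The estimates in the last proof give $\Phi(h)\le\sum_k1/(k\rho_k)\le1+2/\alpha$. Hence one mechanism is within a factor $O_\alpha(1)$ of optimal at the guessed length, and within $O_\alpha(\rho_k)$ at every other length. Under pure DP this fails at $\alpha=0$, since the series then diverges.

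\section{Conclusion}

For $\eps\le1$ and $\delta\le e^{-10}\eps$, we have determined the achievable time-invariant error bounds for private counting up to absolute constants, in both standard error measures. The $\log\log$ factor of \citet{jf} cannot be removed by non-Gaussian noise, data-dependent noise or nonlinear estimation while keeping such a guarantee, and its critical exponent doubles under pure DP. The restriction to time-invariant guarantees is essential, since restarts avoid the factor when only windows starting at time zero matter.

Our proof uses accuracy through Lemma~\ref{lem:probe}, which needs a second moment or a maximum of the errors in a window. It does not cover weaker guarantees.

\begin{question}
Is the $\ell_2$ version of the test still necessary if each estimate $\hat S_{s,t}$ with $t-s\le2^k/\eps$ is only required to have error at most $h_k/\eps$ with probability $2/3$?
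\end{question}

{\small
\begin{thebibliography}{99}

\bibitem[Andersson et~al.(2026)]{andersson}
J.~D. Andersson, P.~Arkhipov, B.~Jacobsen, N.~Kalinin, and L.~Wurzinger.
Continual counting on unbounded streams with user-level differential privacy.
arXiv:2612.25604, 2026.

\bibitem[Bairaktari et~al.(2026)]{bdl}
K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen.
The binary tree mechanism is optimal for differentially private continual counting.
arXiv:2607.00876, 2026.

\bibitem[Bolot et~al.(2013)]{bolot}
J.~Bolot, N.~Fawaz, S.~Muthukrishnan, A.~Nikolov, and N.~Taft.
Private decayed predicate sums on streams.
In \emph{ICDT}, 2013. arXiv:1108.6123.

\bibitem[Bun and Steinke(2016)]{bs}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In \emph{TCC}, 2016.

\bibitem[Bun et~al.(2014)]{buv}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
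In \emph{STOC}, 2014.

\bibitem[Chan et~al.(2011)]{chan}
T.-H.~H. Chan, E.~Shi, and D.~Song.
Private and continual release of statistics.
\emph{ACM Transactions on Information and System Security}, 14(3), 2011.

\bibitem[Dwork et~al.(2010)]{dwork}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[Ghazi et~al.(2023)]{ghazi}
B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu.
On differentially private counting on trees.
In \emph{ICALP}, 2023. arXiv:2212.11967.

\bibitem[Harrison and Leeman(2026)]{hl}
C.~Harrison and E.~Leeman.
Tight lower bounds for differentially private continual counting.
arXiv:2609.17650, 2026.

\bibitem[Henzinger et~al.(2023)]{huu}
M.~Henzinger, J.~Upadhyay, and S.~Upadhyay.
Almost tight error bounds on differentially private continual counting.
In \emph{SODA}, 2023. arXiv:2211.05006.

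\bibitem[Jacobsen and Fawaz(2025)]{jf}
B.~Jacobsen and K.~Fawaz.
Private continual counting of unbounded streams.
In \emph{NeurIPS}, 2025. Revised version, arXiv:2506.15018.

\bibitem[Park(2026)]{park}
Park.
Work on continual counting of unbounded streams, as described in Section~2 of arXiv:2612.25604 (reference 26 there).

\end{thebibliography}
}

\appendix

\section{Proof of Lemma~\ref{lem:sequences}}

Write $\Sigma=\sum_{j\ge0}2^j\varphi(a_{2^j})$, and recall that $a_k/k$ is nonincreasing.

For $2^j\le k<2^{j+1}$ we have $a_k\le2a_{2^j}$, and so $\varphi(a_k)\le4\varphi(a_{2^j})$. Summing gives $\Phi(h)\le4\Sigma$, which is the first claim.

For $2^{j-1}<k\le2^j$ we have $a_{2^j}\le2a_k$. There are at least $2^{j-1}$ such integers $k$, so $\Sigma\le8\Phi(h)$. Grouping the indices $i$ in \eqref{eq:b} into the ranges $2^j\le i<2^{j+1}$ gives
\[
\varphi(b_k)\le\sum_{j\ge0}4\varphi(a_{2^j})\min\big\{1,\ 2^{-(k+1-2^{j+1})/2}\big\}.
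\]
For fixed $j$, the sum of the last factor over $k\ge0$ is at most $2^{j+1}+3\le5\cdot2^j$. Therefore $\sum_{k\ge0}\varphi(b_k)\le20\Sigma\le160\,\Phi(h)$. \qed

\end{document}
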